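\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,booktabs,natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\err}{\varepsilon}

\title{Mutual Insurance and Secrecy in Sequential Fundraising}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the sequential fundraising model of Ban and Koren, all decisions are disclosed, and a cascade cuts learning short. We ask whether a fundraiser who commits to what each contributor is told can make funding accurate. Signals are bounded, investment terms are fixed, and each contributor decides once, by a threshold rule. We show that under every deterministic policy, including every fixed observation network, the probability of a wrong outcome is bounded away from zero, whatever the number of contributors. The same holds for every randomized policy that never funds a project the fundraiser believes to be bad. Secret randomization and deliberate mistakes together do achieve learning. Suppose the fundraiser also controls the order of approach and when to stop, and secretly draws one of $K$ plans. With $n$ contributors and a target that is a fixed fraction of $n$ in $(0,1)$, the least equilibrium error has order $1/K+(\log n)/n$. We find its exact asymptotics as $K,n\to\infty$.
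\end{abstract}

\section{Introduction}

A founder needs pledges from half of a long list of investors. Each has a noisy private opinion of his venture, and pledges are collected only if the target is met. He has been warned that investors who see each other's decisions end up imitating each other. So he picks a panel of one hundred, approaches them separately, and tells them nothing of the others' decisions. He promises to go on to the rest of the list only if most of the panel pledges.

Ann is on the panel, and dislikes the venture. But her money will be taken only if a panel of one hundred approves, and such a panel is rarely wrong. So she pledges. The other members reason as she does, and the panel's verdict is worthless.

Ann is relying on what \citet{BK} call {\em mutual insurance}, and her unconditional pledge is what they call {\em delegation}. In their model the fundraiser passes every decision on to all later contributors. If no private signal has a likelihood ratio above $\lambda$, everyone invests once the public likelihood of a good project reaches $\lambda$, and from this they derive a bound of $\lambda^2$ on what a fundraising can learn. The derivation suggests that transparency is to blame. In the classical cascades model, hiding early decisions is indeed a cure. Ann shows that the simplest form of this cure fails here. Is there any form of it that works?

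We give the fundraiser wide powers. He chooses, adaptively, whom to approach, what to tell her, and when to stop. A complete rule for doing so is a {\em plan}. He commits to a lottery over $K$ plans, whose outcome he keeps secret. He cannot change the terms of investment, and all that he learns from a contributor is her one decision. The {\em error} is the probability that a good project fails or a bad one is funded. For equilibria in threshold strategies, we prove the following.

\begin{itemize}
\item {\em Secrecy is necessary.} With a single plan, the error is at least a positive constant that depends only on the prior and on $\lambda$ (Theorem \ref{thm:one}). This covers all fixed observation networks, batches and coarse progress reports, and all targets and crowd sizes. At an even prior, a single plan can exceed the bound $\lambda^2$ by any factor, but only by making completion exponentially unlikely in that factor.

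\item {\em Deliberate mistakes are necessary.} If the fundraiser never completes a fundraising when his own posterior says that the project is bad, the error is again bounded away from zero, however many plans he has (Theorem \ref{thm:against} and Corollary \ref{cor:honest}).

\item {\em The two together suffice.} Let the prior likelihood be $L$, and let the target be a fraction $\beta\in(0,1)$ of the $n$ contributors. As $K,n\to\infty$, the least error over all policies and equilibria is asymptotic to
$$\frac{L}{1+L}\max\Big\{\frac{1}{\lambda K},\ \frac{\log n}{\kappa(\beta)\,n}\Big\},$$
where $\kappa(\beta)$ is an explicit constant of the signal distribution (Theorem \ref{thm:opt}).
\end{itemize}

The optimal policy works by cancelling Ann's insurance. Usually the fundraiser consults a small secret panel and follows its verdict. Occasionally, having learned that the project is bad, he consults everyone who might have been on a panel, and lets the fundraising complete. This is rare, but from the point of view of someone who is being consulted it is not rare at all. Ann must therefore use her signal.

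\subsection{Related Work}

Information cascades originate with \citet{Banerjee} and \citet{BHW}, and \citet{SS} identified the role of bounded signals. \citet{Sgroi} studied ``guinea pigs'', who act before seeing anyone else. \citet{ADLO} gave networks in which agents learn despite bounded signals, and \citet{PRSS} found the optimal learning rate when some agents exogenously follow their signals. In these models a payoff does not depend on later actions, so isolating an agent is enough to make her informative. Theorem \ref{thm:one} shows that no fixed network restores learning once payoffs are contingent on completion.

The work closest to ours is \citet{BK}, whose players, signals and payoffs we adopt. Our equilibrium condition is their threshold indifference condition, written for a general information set. Their learning bound is for full disclosure, and is formally stated for unanimity games. At the opposite extreme of no disclosure, \citet{AKS} found the best limiting error of symmetric equilibria with binary signals. In our notation, and for moderate priors, it is $L/((1+L)\lambda)$. \citet{BD} study a related failure, which they call the loser's blessing. Each of these results concerns one given protocol, while our lower bounds are uniform over protocols and allow asymmetric equilibria. \citet{CX}, and \citet{EH} in the case of costless information, obtain efficiency in large crowds when the entrepreneur also sets the price. We hold the price fixed, and ask what information alone can do.

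The ingredients of our policy have precedents in mechanism design. \citet{GS} consult voters in a random order without telling them their positions. \citet{GY} and \citet{GMP} distort the final decision to motivate advisers. \citet{KMP} and \citet{CH} hide exploration among sound recommendations. We show that in a fundraising neither secret randomization nor distortion can be dispensed with, and we compute what they achieve.

Section \ref{sec:model} presents the model and Section \ref{sec:analysis} develops our tools. The results are in Section \ref{sec:results}. Section \ref{sec:voting} compares them with voting, and Section \ref{sec:discussion} concludes. Longer proofs are in the Appendix.

\section{Model}\label{sec:model}

A project is good ($\omega=1$) or bad ($\omega=0$), with prior likelihood $L:=\Pr[\omega=1]/\Pr[\omega=0]\in(0,\infty)$. There are $n$ players, and a target of $B$ investments. If the fundraising ends with at least $B$ investments, it {\em completes}, and each investor gets $2\omega-1$. All other utilities are zero. We write $C$ for the event of completion, $\P_\omega$ and $\E_\omega$ for probability and expectation given $\omega$, and $\E_\omega[X;C]$ for $\E_\omega[X\mathbf 1_C]$.

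Each player has a binary signal, which equals $\omega$ with a privately known probability, her {\em quality}. Qualities are drawn independently from a distribution $\mathbf q$ that has a density, and whose support lies in $[\frac12,Q]$ and contains $Q<1$. A player's {\em type} $t$ is her quality if her signal is $1$, and one minus her quality otherwise. Given $\omega$, types are independent, with c.d.f.\ $F_\omega$ and density $f_\omega$ on $[1-Q,Q]$, where $f_1(t)/f_0(t)=t/(1-t)$. We set $\lambda:=Q/(1-Q)$.

So far this is the model of \citet{BK}. We change the flow of information. The {\em record} is the list of players approached so far, with their messages and decisions. A {\em plan} is a deterministic rule that, given the record, either stops, or selects a player not yet approached and a message for her. She sees only this message and her type, and invests or declines. Players who are never approached do not invest. A {\em policy} is a commonly known lottery over finitely many plans. It is drawn secretly, independently of $\omega$ and the types.

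An {\em information set} $I$ is a pair of a player and a message. Let $v_\omega(I)$ be the probability, given $\omega$, that $I$ is reached and the fundraising completes, if the player invests at $I$ regardless of her type. The utility of investing for type $t$ is proportional to $Ltv_1(I)-(1-t)v_0(I)$. Accordingly, an {\em equilibrium} is a profile of thresholds $x_I\in[0,1]$, above which the player invests and below which she declines, such that
\begin{equation}\label{eq:eq}
Lx_Iv_1(I)=(1-x_I)v_0(I)\qquad\text{for every }I.
\end{equation}
This is Bayes--Nash equilibrium in threshold strategies. Thresholds are a restriction only where $v_0(I)=v_1(I)=0$, that is, where the player is sure that her pledge would not be collected. A player with $Lv_1(I)\ge\lambda v_0(I)$ is willing to invest for every type.

The probability of completion is $\pi_\omega:=\P_\omega(C)$. We measure performance by
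$$\err:=\frac{L(1-\pi_1)+\pi_0}{1+L},\qquad \rho:=\frac{L\pi_1}{\pi_0}.$$
The {\em error} $\err$ is one minus Ban and Koren's probability of correctness. The number $\rho$, defined when $\pi_0>0$, is the likelihood of a good project given only that it was funded.

\section{Analysis}\label{sec:analysis}

\subsection{Preliminaries}

Let $p_\omega(x):=1-F_\omega(x)$. An information set is {\em active} if $1-Q<x_I<Q$. At any other information set the decision is almost surely constant. For $1-Q<x<Q$ define
$$A(x):=\frac{p_1(x)}{p_0(x)},\qquad D(x):=\frac{F_1(x)}{F_0(x)},\qquad s(x):=\frac{1-x}{x},\qquad H(x):=s(x)A(x).$$
The numbers $A(x)$ and $D(x)$ are the $\P_0$-means of $t/(1-t)$ given $t>x$ and given $t<x$. Hence both are nondecreasing in $x$, and
$$1/\lambda\le D(x)<1<A(x)\le\lambda,\qquad 1\le H(x)\le\lambda^2 .$$
Let $\bar q\in(\frac12,Q)$ be the mean quality, and $\bar\lambda:=\bar q/(1-\bar q)$. Then $p_1(\frac12)=F_0(\frac12)=\bar q$, so that $A(\frac12)=1/D(\frac12)=\bar\lambda$.

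Let $\Lambda$ be the likelihood ratio of the plan and the final record under $\P_1$ and $\P_0$. It is a product with a factor $A(x_I)$ for each active investment and a factor $D(x_I)$ for each active decline. In particular, $\pi_0>0$ iff $\pi_1>0$. The fundraiser's own final likelihood is $L_{end}:=L\Lambda$. Since $\rho=\E_0[L_{end}\mid C]$, Ban and Koren's bound $L_{end}<\lambda^2$ implies $\rho<\lambda^2$ wherever it applies.

\subsection{Inferences from Completion}

Let $a_I$ be the indicator that $I$ is reached and its player invests.

\begin{lemma}[Insurance Identity]\label{lem:id}
In equilibrium, every active $I$ satisfies
\begin{equation}\label{eq:id}
L\,\E_1[a_I;C]=H(x_I)\,\E_0[a_I;C].
\end{equation}
Hence, if $\pi_0>0$ and $Z=\sum_I w_Ia_I$ is a sum over active information sets with constant weights $w_I\ge0$,
\begin{equation}\label{eq:ineq}
\rho\,\E_1[Z\mid C]\le\lambda^2\,\E_0[Z\mid C].
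\end{equation}
\end{lemma}

\begin{proof}
Force the player to invest at $I$. As she is approached at most once, the event that $I$ is then reached and the fundraising completes depends only on the plan and on the other players' types. Its intersection with the event that her type exceeds $x_I$ is $\{a_I=1\}\cap C$. So $\E_\omega[a_I;C]=p_\omega(x_I)v_\omega(I)$. By \eqref{eq:eq}, $Lv_1(I)=s(x_I)v_0(I)$, which gives \eqref{eq:id}. Summing, and using $H\le\lambda^2$, gives \eqref{eq:ineq}.
\end{proof}

Thus funding can be strong evidence of quality only if funded {\em bad} projects attract many more informative investments than funded good ones. All our lower bounds come from choosing the weights well, and limiting how far conditioning on $C$ can inflate $Z$. For the latter we use a standard inequality.

\begin{lemma}\label{lem:jensen}
If $\pi_0>0$, every bounded $Y$ satisfies $\E_0[Y\mid C]\le\log\E_0e^Y+\log(1/\pi_0)$.
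\end{lemma}

\begin{proof}
By Jensen's inequality, $\exp\E_0[Y\mid C]\le\E_0[e^Y\mid C]\le\E_0e^Y/\pi_0$.
\end{proof}

\subsection{The Refusal Path}\label{sec:path}

Fix an equilibrium. The {\em refusal path} of a plan is its run when every player at an active information set declines, and every other player takes her almost sure decision. Let $I_1,\dots,I_N$ be the active information sets on this path, in order, and $x_1,\dots,x_N$ their thresholds. Let $\xi_j$ be the indicator that the type of the player of $I_j$ exceeds $x_j$, and let $r_j:=\prod_{l\le j}F_1(x_l)$, with $r_0=1$.

These players are distinct, so the $\xi_j$ are independent given $\omega$. We always have $a_{I_j}\le\xi_j$. If the plan is drawn and $j$ is the first index with $\xi_j=1$, then play follows the path as far as $I_j$, and $a_{I_j}=1$.

\section{Solution Properties}\label{sec:results}

\subsection{Deterministic Disclosure}

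\begin{theorem}[No Learning Without Secrecy]\label{thm:one}
For all $B$ and $n$, every equilibrium of a single-plan policy with $\pi_0>0$ satisfies
$$\rho\le\max\Big\{2L,\ 2e\lambda^2\log\frac{e}{\pi_0}\Big\}.$$
Consequently, the error of every equilibrium of every single-plan policy is at least a positive constant that depends only on $L$ and $Q$.
\end{theorem}

\begin{proof}
Assume $\rho>2L$, that is, $\pi_0<\pi_1/2$. On the refusal path, let $k$ be the first index with $r_k\le\pi_1/2$, or $k=N$ if there is none. Put
$$S:=\sum_{j\le k}\xi_j,\qquad Z:=\sum_{j\le k}a_{I_j}.$$
Then $Z\le S$, and $Z\ge1$ whenever $S\ge1$.

We claim that $\P_1(C,\,S=0)\le\pi_1/2$. This is clear if $r_k\le\pi_1/2$. Otherwise $k=N$, and $S=0$ means that the entire path is followed. On that path $\Lambda\le1$, so $\P_1(C,\,S=0)\le\pi_0<\pi_1/2$. The claim shows that $\E_1[Z\mid C]\ge\frac12$, and in particular $k\ge1$.

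Next, since $r_{k-1}>\pi_1/2>\pi_0$,
$$\E_0S\le\sum_{j\le k}p_1(x_j)\le1+\log\frac1{r_{k-1}}\le\log\frac e{\pi_0}.$$
By independence, $\log\E_0e^S\le(e-1)\E_0S$. Lemma \ref{lem:jensen} now gives $\E_0[Z\mid C]\le e\log(e/\pi_0)$, and \eqref{eq:ineq} gives the bound on $\rho$.

Finally, if $\pi_1\ge\frac12$, this bound implies that $\pi_0\ge\frac14$ or $\pi_0\log(e/\pi_0)\ge L/(4e\lambda^2)$. So one of $1-\pi_1$ and $\pi_0$ is always bounded away from zero.
\end{proof}

The bound on the error holds even if indifferent players use arbitrary strategies. Call $I$ active if both decisions have positive probability there. Inequality \eqref{eq:ineq} survives, since an information set with $v_0=v_1=0$ contributes to neither side. Now take for $k$ the first index at which $\E_1S\ge1/(2\lambda)$. If there is none, the refusal path has probability at least $\frac12$ in both states, and its outcome is wrong in one of them. Otherwise $\P_1(S=0)\le e^{-1/(2\lambda)}$ and $\E_0S\le\frac32$, and the same computation gives
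$$L\big(\pi_1-e^{-1/(2\lambda)}\big)\le\lambda^2\pi_0\big(3+\log(1/\pi_0)\big).$$

One might expect the logarithm in Theorem \ref{thm:one} to be an artifact, and $\rho\le\lambda^2$ to hold for every plan. This is not so.

\begin{proposition}[The Logarithm is Needed]\label{prop:log}
Let $L=1$, let $G\ge\lambda+1$ be an integer, and let $\delta>0$. If $B$ and $n-B$ are large enough, some single-plan policy has an equilibrium with
$$|\pi_1-G\bar q(1-\bar q)^{G-1}|<\delta,\qquad|\pi_0-(1-\bar q)^G|<\delta.$$
\end{proposition}

\begin{proof}
See Appendix \ref{app:log}.
\end{proof}

For small $\delta$, $\rho$ is close to $G\bar\lambda$, which is proportional to $\log(1/\pi_0)$. So at an even prior, the bound on $\rho$ has the right order for every quality distribution.

\subsection{Funding Against the Evidence}

We now allow any number of plans. The next theorem bounds from below the evidence that the fundraiser holds against the bad projects that he funds.

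\begin{theorem}[Deliberate Mistakes]\label{thm:against}
Let $c:=\frac14\cdot\frac{\sqrt{\bar\lambda}-1}{\sqrt{\bar\lambda}+1}$. For all $B$ and $n$, every equilibrium of every policy with $\pi_0>0$ satisfies
\begin{equation}\label{eq:against}
\E_0\Big[\log\frac{L}{L_{end}}\ \Big|\ C\Big]\ \ge\ \frac{2c\rho}{\lambda^2}\log\frac{\pi_1}{\pi_0}-2\log\frac1{\pi_0}.
\end{equation}
\end{theorem}

\begin{proof}
Let $W:=\sum_Ia_I\log A(x_I)$, summed over active $I$. Then $W\ge\log\Lambda$. Since $\E_1[1/\Lambda\mid C]=\pi_0/\pi_1$, Jensen's inequality gives $\E_1[W\mid C]\ge\log(\pi_1/\pi_0)$. By \eqref{eq:ineq},
\begin{equation}\label{eq:W}
\E_0[W\mid C]\ge\frac{\rho}{\lambda^2}\log\frac{\pi_1}{\pi_0}.
\end{equation}

We show that $\E_0[\Lambda^{1/2}e^{cW}]\le1$. Consider an active decision with threshold $x$, omit $x$ from the notation, and let $\Delta:=p_1-p_0=F_0-F_1$. If $x\ge\frac12$ then $A\ge\bar\lambda$, and if $x\le\frac12$ then $D\le1/\bar\lambda$. In either case
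$$p_0\sqrt A+F_0\sqrt D=1-\frac\Delta2\Big(\frac{\sqrt A-1}{\sqrt A+1}+\frac{1-\sqrt D}{1+\sqrt D}\Big)\le1-2c\Delta.$$
As $2c\le1$, we also have
$$p_0\sqrt A\,(A^c-1)\le2c\,p_0\sqrt A\,(\sqrt A-1)\le2c\,p_0(A-1)=2c\Delta.$$
Adding, $p_0A^{1/2+c}+F_0D^{1/2}\le1$. So each decision multiplies the running value of $\Lambda^{1/2}e^{cW}$ by a factor whose conditional $\P_0$-mean is at most $1$, as required.

Lemma \ref{lem:jensen} now gives $\E_0[\frac12\log\Lambda+cW\mid C]\le\log(1/\pi_0)$. Together with \eqref{eq:W}, this is \eqref{eq:against}.
\end{proof}

\begin{corollary}[No Learning Without Deliberate Mistakes]\label{cor:honest}
Let $L_{min}>0$. Every equilibrium in which $L_{end}\ge L_{min}$ upon completion has error at least a positive constant that depends only on $L$, $\mathbf q$ and $L_{min}$.
\end{corollary}

\begin{proof}
The left side of \eqref{eq:against} is at most $\log(L/L_{min})$. The right side tends to infinity as $(\pi_1,\pi_0)\to(1,0)$.
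\end{proof}

The case $L_{min}=1$ is a fundraiser who never takes money for a project that he believes to be bad. Since completion implies $L_{end}\ge L\lambda^{-(n-B)}$, the corollary also rules out learning under any policy when $n-B$ is bounded, as in unanimity games.

\subsection{Example: One Decoy Plan}\label{sec:example}

Our constructions use disjoint {\em committees} of players, and two messages. To {\em consult} a committee is to approach each of its members with the message ``judge''. To {\em close} is to approach all remaining players with the message ``join'', and then stop. Everyone who is told ``join'' will invest.

Let $1/\lambda<L<\lambda$ and $K>2+\lambda/L$. Form committees $0,\dots,K-1$, each of size $m$, and assume that $B$ and $n-B$ exceed $Km+1$. We make every consulted player use the threshold $x=1/(1+L)$ that she would use alone. By \eqref{eq:eq}, this requires $v_1=v_0$. A committee's verdict is favorable if the fraction that invests exceeds $(p_0(x)+p_1(x))/2$. Let $g_\omega$ be the probability of this, and $g_\omega^+$ its probability when one given member is forced to invest.

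\begin{itemize}
\item Plan $j\ge1$ has probability $\alpha$. It consults committee $j$, closes if the verdict is favorable, and stops otherwise.
\item Plan $0$, the {\em decoy}, has probability $\gamma=1-(K-1)\alpha$. It consults committee $0$. If the verdict is unfavorable, it consults all other committees. In either case it then closes.
\end{itemize}

A member of committee $0$ has $v_1=v_0=\gamma$. A member of another committee has $v_\omega=\alpha g_\omega^+ +\gamma(1-g_\omega)$, so we choose $\alpha$ to satisfy
$$\alpha(g_1^+-g_0^+)=\gamma(g_1-g_0).$$
As $m$ grows, both brackets tend to $1$. Hence $\gamma\to1/K$, $\pi_1\to1$ and $\pi_0\to1/K$. A player told ``join'' has $v_1\ge1-2/K-o(1)$ and $v_0\le\pi_0$, so she invests for every type. For large $m$ we therefore have an equilibrium, with error close to $1/((1+L)K)$.

This example needs control over messages only. To run it in a fixed order, seat the committees first, and tell the members of unconsulted committees ``join'' in their turn. Instead of stopping, tell the players who follow the committees that the project has been dropped. They all decline, and none of them can rescue it alone.

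\subsection{The Optimal Error}

The information in a decision with threshold $x$ is measured by the Kullback--Leibler divergence
$$d(x):=p_1(x)\log A(x)+F_1(x)\log D(x).$$
It extends continuously to $[1-Q,Q]$, with value $0$ at both ends. For $0\le\beta\le1$ define
\begin{equation}\label{eq:kappa}
\kappa(\beta):=\max\Big\{\int s(x)d(x)\,\nu(\mathrm dx)\ :\ \int p_0(x)\,\nu(\mathrm dx)\ge\beta\Big\},
\end{equation}
where $\nu$ ranges over probability measures on $[1-Q,Q]$. The function $\kappa$ is concave, hence continuous on $(0,1)$, and it is positive there. By Carath\'eodory's theorem, the maximum is attained by a finitely supported $\nu$.

Let $\err^*(K,B,n)$ be the infimum of the error over all policies with at most $K$ plans and all their equilibria. We allow $K=\infty$, meaning that the number of plans is unrestricted.

\begin{theorem}[Optimal Error]\label{thm:opt}
Fix $L$ and $\mathbf q$. Let $n\to\infty$, $B/n\to\beta\in(0,1)$, and $K\to\infty$ at any rate. Then
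$$\err^*(K,B,n)=(1+o(1))\,\frac L{1+L}\max\Big\{\frac1{\lambda K},\ \frac{\log n}{\kappa(\beta)\,n}\Big\}.$$
\end{theorem}

\begin{proof}
See Appendix \ref{app:lower} for the lower bound and Appendix \ref{app:upper} for the upper bound.
\end{proof}

The two terms have different sources. The first players to be consulted can be hidden only by the lottery over plans. This gives the first term, which depends on the quality distribution only through $Q$. Later players can be hidden by the randomness of earlier decisions, but they must supply about $\log n$ units of evidence, and there is only a crowd of $n$ in which to hide them. This gives the second term. The constraint in \eqref{eq:kappa} says that a decoy must reach the target although the project is bad. In particular, about $\kappa(\beta)n/(\lambda\log n)$ plans are asymptotically as good as any larger number.

\section{Sequential Voting}\label{sec:voting}

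In the voting variant of \citet{BK}, those who decline also receive $2\omega-1$ upon completion. There a single plan suffices, by the argument of \citet{McLennan}. Approach everyone and disclose nothing. If $B/n\to\beta\in(0,1)$, choose $x$ with $p_0(x)<\beta<p_1(x)$. When all use this threshold, the error is exponentially small in $n$, by Hoeffding's inequality. Every voter's expected utility is $L/(1+L)-\err$, and she always has a best response that is a threshold. So a threshold profile that minimizes the error is an equilibrium, and its error is exponentially small too.

With the same signals and the same target, exempting the dissenters from the outcome thus raises the least error from exponentially small to a constant under deterministic disclosure, and to order $(\log n)/n$ under unrestricted policies.

\section{Discussion}\label{sec:discussion}

\subsection{Conclusions}

The limit on learning in a sequential fundraising persists when cascades are designed away. A contributor uses her signal only if completion, together with her message, leaves her in doubt. An accurate fundraising must therefore arrange that the few who are consulted doubt an outcome that everyone else trusts. We showed that this takes both secret randomization and a commitment to fund some projects against the evidence, and we found the accuracy that these can buy.

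\subsection{Future Work}

We have not determined the least error for a fixed number of plans, even for $K=1$, and we did not try to optimize the constants of Theorem \ref{thm:one}. The policy that attains Theorem \ref{thm:opt} chooses its order adaptively and may stop, and we do not know the sharp constant when only messages are controlled. Our constructions show that an accurate equilibrium exists. Whether some policy makes all of its equilibria accurate is open.

\appendix

\section{Proof of Proposition \ref{prop:log}}\label{app:log}

We use the terms of Section \ref{sec:example}. Take $G$ {\em leaders} and $G$ committees of size $m$, all disjoint, and let $B$ and $n-B$ exceed $G+Gm$. Let $y_0:=1-\bar q\in(1-Q,\frac12)$. A group's verdict is favorable if the fraction that invests exceeds $(p_0(y_0)+p_1(y_0))/2$. The plan first approaches the leaders, telling them nothing.
\begin{itemize}
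\item If only leader $j$ invests, it consults committee $j$, and closes if the verdict is favorable.
\item If all leaders invest, it consults all committees, and closes if their pooled verdict is {\em unfavorable}.
\item In every other case it stops.
\end{itemize}

Let leaders use threshold $x$, let consulted members use threshold $y$, and let everyone invest on ``join''. The fundraising then completes iff the plan closes. As $m\to\infty$, verdicts are correct with probability tending to $1$, uniformly for $y$ near $y_0$, even if one member is forced to invest. So, uniformly near $(\frac12,y_0)$, the differences between the two sides of \eqref{eq:eq}, for a leader and for a member, converge to
\begin{align*}
\Phi_1(x)&=xF_1(x)^{G-1}-(1-x)p_0(x)^{G-1},\\
\Phi_2(x,y)&=y\,p_1(x)F_1(x)^{G-1}-(1-y)p_0(x)^G.
\end{align*}
Likewise $\pi_1\to Gp_1(x)F_1(x)^{G-1}$ and $\pi_0\to p_0(x)^G$.

The function $\Phi_1$ is strictly increasing near $\frac12$, and vanishes there because $F_1(\frac12)=p_0(\frac12)=1-\bar q$. Also $\Phi_2(\frac12,y)=(1-\bar q)^{G-1}(y-y_0)$. Choosing first the height and then the width, we get an arbitrarily small rectangle around $(\frac12,y_0)$ such that $\Phi_1$ is negative on the left side and positive on the right side, while $\Phi_2$ is negative on the bottom and positive on the top. For large $m$ the exact differences, which are continuous, have the same signs. By the Poincar\'e--Miranda theorem they have a common zero in the rectangle.

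If the rectangle is small and $m$ is large, then $\pi_1$ and $\pi_0$ at this zero are as claimed. It remains to check a player who is told ``join''. She receives this message whenever the plan closes after consulting a single committee to which she does not belong. So, up to an arbitrarily small error, her ratio $v_1/v_0$ is at least $(G-1)\bar\lambda>\lambda$, and she invests for every type. \qed

\section{Proof of Theorem \ref{thm:opt}: Lower Bound}\label{app:lower}

Consider any sequence of policies and equilibria. Since $\err\ge\pi_0/(1+L)$, it suffices to bound $\pi_0$ from below. We treat the two terms separately.

\subsection{The Number of Plans}

We may assume that $K$ is finite and $\err\le1/K$. Then $\pi_1\to1$ and $0<\pi_0\to0$. Fix $\delta\in(0,1/\lambda)$. We apply the notation of Section \ref{sec:path} to each plan $\theta$.

Call $\theta$ {\em short} if $\sum_{j\le N}p_0(x_j)<\delta$. Since $p_1\le\lambda p_0$, a short plan follows its refusal path with probability at least $1-\lambda\delta$ in both states. The outcome of that path is wrong in one of the states. So short plans have total probability $o(1)$.

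For every other plan, let $k$ be the first index with $\sigma_\theta:=\sum_{j\le k}p_0(x_j)\ge\delta$, and let $\mathcal I_\theta:=\{I_1,\dots,I_k\}$. Define
$$w_I:=\max\{1/\sigma_\theta: I\in\mathcal I_\theta\},\qquad Z:=\sum_Iw_Ia_I,\qquad U:=\sum_I\frac{w_Ia_I}{H(x_I)},$$
where sums are over active $I$, and the maximum of an empty set is $0$. By \eqref{eq:id}, $L\,\E_1[U;C]=\E_0[Z;C]$.

{\em The left side.} If the plan drawn is a non-short $\theta$, and the first index $j$ with $\xi_j=1$ is at most $k$, let $Y:=1/(\sigma_\theta H(x_j))$. Otherwise let $Y:=0$. Then $Y\le U$ and $Y\le1/\delta$. For $j\le k$ we have $r_{j-1}\ge1-\lambda\delta$. Also $p_1/H=p_0/s\ge p_0/\lambda$. So for a non-short plan
$$\E_1[Y\mid\theta]=\frac1{\sigma_\theta}\sum_{j\le k}r_{j-1}\frac{p_1(x_j)}{H(x_j)}\ge\frac{1-\lambda\delta}{\lambda}.$$
As $Y$ is bounded and $\pi_1\to1$, we get $\E_1[U;C]\ge(1-\lambda\delta)/\lambda-o(1)$.

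{\em The right side.} For player $i$, let $V_i$ be the largest $w_I$ among her information sets $I$ for which her type exceeds $x_I$. She is approached at most once, so $Z\le\sum_iV_i$. Under $\P_0$ the $V_i$ are independent, they lie in $[0,1/\delta]$, and
$$\sum_i\E_0V_i\le\sum_Iw_Ip_0(x_I)\le\sum_\theta\frac1{\sigma_\theta}\sum_{I\in\mathcal I_\theta}p_0(x_I)\le K.$$
Since $e^u\le1+(1+\delta)u$ on $[0,\delta]$, it follows that $\log\E_0e^{\delta^2Z}\le\delta^2(1+\delta)K$. By Lemma \ref{lem:jensen},
$$\E_0[Z;C]\le(1+\delta)K\pi_0+\delta^{-2}\pi_0\log(1/\pi_0)=(1+\delta)K\pi_0+o(1).$$

Comparing the two sides and letting $\delta\to0$ gives $\liminf K\pi_0\ge L/\lambda$.

\subsection{The Number of Players}

We may assume that $\err=O((\log n)/n)$. For an active threshold let $u(x):=d(x)/p_1(x)\in[0,\log\lambda]$. Now define
$$U:=\sum_Iu(x_I)a_I,\qquad Z:=\sum_IH(x_I)u(x_I)a_I,$$
summing over active $I$. Again $L\,\E_1[U;C]=\E_0[Z;C]$ by \eqref{eq:id}.

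{\em The left side.} Fix $\delta\in(0,\frac12)$. Condition on the past at an active decision with threshold $x$. Let $\ell$ be the increment of $\log\Lambda$, and $X$ the increment of $\log\Lambda-(1+\delta)U$. Then $\E_1X=-\delta d(x)$ and $|X|\le2\log\lambda$. Since $|\ell|\le\log\lambda$ and $\E_1e^{-\ell}=1$, Taylor's theorem gives
$$d(x)=\E_1[e^{-\ell}-1+\ell]\ge\frac{\E_1\ell^2}{2\lambda}.$$
Therefore $\E_1X^2\le2\E_1\ell^2+8p_1(x)u(x)^2\le12\lambda d(x)$. With $h:=\delta/(12\lambda)$ we have $|hX|\le1$, and so
$$\E_1e^{hX}\le1+h\E_1X+h^2\E_1X^2\le1.$$
Multiplying over decisions, $\E_1\exp\big(h\log\Lambda-h(1+\delta)U\big)\le1$. By Markov's inequality, $(1+\delta)U\ge\log\Lambda-\delta\log n$ with $\P_1$-probability $1-o(1)$. In addition,
$$\P_1(\Lambda\le n^{1-\delta})\le1-\pi_1+n^{1-\delta}\pi_0=o(1).$$
Hence $\E_1[U;C]\ge(1-o(1))\frac{1-2\delta}{1+\delta}\log n$.

{\em The right side.} Let $y_i$ be the threshold that player $i$ actually uses, truncated to $[1-Q,Q]$, with $y_i:=Q$ if she is not approached. Under $\P_0$, and given the past, her decision adds $s(y_i)d(y_i)$ to $Z$ in expectation, and she invests with probability $p_0(y_i)$. There are at most $n$ decisions, and the increments are bounded. By Azuma's inequality, outside an event of $\P_0$-probability $\exp(-\Omega(n^{1/3}))$,
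$$Z\le\sum_is(y_i)d(y_i)+n^{2/3},\qquad\#\{\text{investments}\}\le\sum_ip_0(y_i)+n^{2/3}.$$
On $C$, the second inequality makes the empirical distribution of the $y_i$ feasible in \eqref{eq:kappa}, with $B/n-n^{-1/3}$ in place of $\beta$. The first then gives $Z\le(\kappa(\beta)+o(1))n$. Since $Z=O(n)$ always,
$$\E_0[Z;C]\le(\kappa(\beta)+o(1))\,n\pi_0+o(1).$$

Comparing the two sides and letting $\delta\to0$ gives $\pi_0\ge(1-o(1))L\log n/(\kappa(\beta)n)$. \qed

\section{Proof of Theorem \ref{thm:opt}: Upper Bound}\label{app:upper}

Write $\kappa=\kappa(\beta)$. Fix $\delta\in(0,1)$ with $(1-\delta/2)\lambda>1$, and set
$$\Gamma:=(1-\delta)\min\{\lambda K,\ \kappa n/\log n\}.$$
Thus $\Gamma\to\infty$ and $1/n=o(1/\Gamma)$. For large $n$ we construct a policy with at most $K$ plans, and an equilibrium with
\begin{equation}\label{eq:goal}
1-\pi_1\le2/n,\qquad\pi_0\le L/\Gamma+2/n.
\end{equation}
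Letting $\delta\to0$ then proves the upper bound.

\paragraph{Committees.}
Take a finitely supported maximizer in \eqref{eq:kappa}. Let $x_1,\dots,x_J$ be its atoms in $(1-Q,Q)$, with masses $\nu_j>0$, and let $s_j:=s(x_j)$. Then
$$\sum_{j=1}^J\nu_j\le1,\qquad\sum_{j=1}^J\nu_jF_0(x_j)\le1-\beta,\qquad\sum_{j=1}^J\nu_js_jd(x_j)=\kappa.$$
Define two more active thresholds, $x_0$ by $s_0:=s(x_0)=(1-\delta/2)\lambda$, and $x_{J+1}:=\frac12$, with $s_{J+1}=1$. Let $M:=\lceil(\log n)^{1/4}\rceil$. We form disjoint committees in classes $0,\dots,J+1$, and call $x_j$ the {\em nominal} threshold of class $j$.
\begin{center}
\begin{tabular}{llll}
\toprule
Class & Role & Number $G_j$ & Size $m_j$\\
\midrule
$0$ & supplies randomness & $\lceil\Gamma/s_0\rceil$ & $M^3$\\
$1\le j\le J$ & tests the project & $\lceil\Gamma/s_j\rceil$ & $\lceil(1+\delta/2)\nu_js_j(\log n)/\kappa\rceil$\\
$J+1$ & hears appeals & $\lceil\eta\Gamma\rceil$ & $\lceil2(\log n)/(\bar q-\frac12)^2\rceil$\\
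\bottomrule
\end{tabular}
\end{center}
For large $n$, class $j\in\{1,\dots,J\}$ has at most $(1-\delta/2)\nu_jn$ members, because $(1+\delta/2)(1-\delta)<1-\delta/2$. Class $0$ has $o(n)$ members. We fix $\eta\in(0,1)$ so small that classes $0$ and $J+1$ together have at most $\delta(1-\beta)n/4$ members. There are then enough players for all committees. If $\omega=0$ and all members decide by their nominal thresholds, the expected number who decline is at most
\begin{equation}\label{eq:declines}
(1-\delta/4)(1-\beta)n.
\end{equation}

\paragraph{Plans.}
A {\em ticket} is a pair $(\theta,z)$, with $1\le\theta\le G_0$ and $z$ a residue modulo $M$. For each class $j\ge1$, deal the $G_0M$ tickets as evenly as possible among its committees. Each committee gets $(1+o(1))G_0M/G_j$ tickets, a number that tends to infinity. Among the tickets of each committee of class $J+1$, {\em mark} a fraction $\eta+o(1)$.

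For $\theta\le G_0$, {\em regular plan} $\theta$ is as follows.
\begin{enumerate}
\item Consult committee $\theta$ of class $0$. The ticket is $(\theta,z)$, where $z$ is the number of its members who invest, modulo $M$.
\item Consult the committees of classes $1,\dots,J$ that hold the ticket. In class $j$, score $\log A(x_j)$ for each investment and $\log D(x_j)$ for each decline. The project {\em passes} if the total score is at least $(1+\delta/4)\log n$.
\item If the project did not pass, or if the ticket is marked, consult the committee of class $J+1$ that holds the ticket.
\item The verdict is favorable if the project passed, or if a strict majority invested in step 3. Close if it is favorable, and stop otherwise.
\end{enumerate}
For $\theta\le G':=\lceil\sqrt{G_0}\rceil$, {\em decoy plan} $\theta$ is the same, except that after an unfavorable verdict it consults all remaining committees and then closes.

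The decoy plans share probability $\gamma:=L/\Gamma$ equally, and the regular plans share the rest equally. The number of plans is $G_0+G'=(1+o(1))\Gamma/s_0$, which is at most $K$ for large $n$.

\paragraph{Estimates.}
Suppose everyone invests on ``join''. Let $\mathcal X$ be the box of profiles in which each member's threshold on ``judge'' is within $\zeta$ of her nominal threshold. Here $\zeta>0$ is a small constant, independent of $n$, so all investment probabilities are bounded away from $0$ and $1$. If $\zeta$ is small enough, the following hold for large $n$, uniformly on $\mathcal X$.

\begin{enumerate}
\item[(a)] {\em In either state, each ticket has probability $(1+o(1))/(G_0M)$.} Each $\theta$ has probability $(1+o(1))/G_0$, because $\gamma\to0$ and $\gamma/G'=o(1/G_0)$. Given $\theta$, each nontrivial Fourier coefficient of the law of $z$ has modulus at most $(1-b/M^2)^{M^3}\le e^{-bM}$, for a constant $b>0$. So each residue has probability within $e^{-bM}$ of $1/M$.

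\item[(b)] {\em Given any plan and ticket, a good project passes with probability $1-o(1)$, and in either state the verdict is wrong with probability at most $2/n$.} The score is a sum of $O(\log n)$ independent bounded terms. At the nominal thresholds its $\P_1$-mean is at least $(1+\delta/2)\log n$, and its exponential has $\P_0$-mean $1$. By continuity of $F_\omega$, for small $\zeta$ these means are at least $(1+\delta/3)\log n$ and at most $n^{\delta/4}$ throughout $\mathcal X$. So a good project passes with probability $1-o(1)$ by Chebyshev's inequality, and a bad one with probability at most $1/n$ by Markov's inequality. In step 3, each decision matches $\omega$ with probability at least $\frac12+\frac12(\bar q-\frac12)$. By Hoeffding's inequality, a strict majority is correct except with probability at most $1/n$.

\item[(c)] {\em A favorable verdict leads to completion, and an unfavorable verdict in a regular plan does not. Given $\omega=0$ and a decoy plan, with probability $1-o(1)$ all committees are consulted and the fundraising completes.} The first sentence holds because only $O(\log n)$ players are approached before the verdict. For the second, the verdict is unfavorable with probability $1-o(1)$ by (b). By \eqref{eq:declines}, for small $\zeta$ the expected number of members whose types are below their thresholds is at most $(1-\delta/5)(1-\beta)n$. By Chebyshev's inequality, this number is at most $n-B$ with probability $1-o(1)$.
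\end{enumerate}

\paragraph{Equilibrium.}
Let $I$ be the information set at which a member of class $j$ is told ``judge''. Forcing her to invest there is the same as conditioning on her type exceeding $x_I$. This event has probability bounded away from zero, and given $\omega$ it is independent of whether and when she is consulted. So the exceptional probabilities in (b) and (c) grow by at most a constant factor.

Let $\omega=1$. By (a) and (b), she is consulted before the verdict with probability $(1+o(1))/G_j$ if $j\le J$, and with probability $(\eta+o(1))/G_{J+1}$ if $j=J+1$. In both cases this is $(1+o(1))s_j/\Gamma$. Except with probability $O(1/n)$, the verdict is favorable, the fundraising completes, and nobody else is consulted. Hence
$$v_1(I)=(1+o(1))\,s_j/\Gamma.$$
Let $\omega=0$. By (b) and (c), regular plans contribute $O(1/n)$ to $v_0(I)$, and decoy plans contribute $(1-o(1))\gamma$. Hence
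$$v_0(I)=(1+o(1))\,L/\Gamma.$$

Her best-response threshold is therefore
$$\frac{v_0(I)}{v_0(I)+Lv_1(I)}=\frac1{1+s_j}+o(1)=x_j+o(1),$$
uniformly over members and over $\mathcal X$. For large $n$, the best responses define a continuous map of $\mathcal X$ into itself. By Brouwer's theorem it has a fixed point, at which \eqref{eq:eq} holds for every ``judge'' message.

A player who is told ``join'' has $v_1=1-o(1)$ and $v_0\le\pi_0=o(1)$, so she does invest for every type. The fixed point is thus an equilibrium, and (b) and (c) give \eqref{eq:goal}. \qed

\end{document}
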